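# One Counterexample per Hole: Optimal CEGIS for Arithmetic Sketches with Sampled Positive Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterexample-guided inductive synthesis (CEGIS) learns from positive examples and from the counterexamples of a verifier. We determine how many counterexamples it needs when the result must be verified correct but may omit an ε fraction of the distribution of positive examples. We assume that some correct program in the concept class contains a random positive example with probability one, and we allow candidates outside the class.

For every sketch in linear integer arithmetic or an o-minimal theory of the reals, and for $k$-safety specifications, the answer is a combinatorial dimension κ that is at most the number of holes. A simple engine attains κ against every verifier, with a sample size polynomial in $1/\varepsilon$ for a fixed sketch and $k$. For small ε, not even a helpful teacher can use fewer negative examples if the sample size is independent of the instance. For conjunctions of $f$ linear inequalities in $v$ variables, $\kappa=f\lfloor v/2\rfloor$. The upper bound extends to every class of finite VC dimension over ℕ if the sample size may grow polynomially with the bit length of the examples.

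## 1 Introduction

CEGIS [2] fills the holes of a program sketch by alternating between a learner and a verifier. In practice it often needs few iterations, and theory has had difficulty explaining why. Over the integers or the reals, even identifying a threshold can take unboundedly many counterexamples [4].

Jha and Seshia [1] model CEGIS by two queries. One returns a positive example. The other returns a forbidden behavior of the current candidate. They ask whether some counterexamples are better than others, and study this question for identification in the limit. They leave open the speed of convergence for infinite classes, the number of examples needed for programs over linear integer arithmetic, and the power of polynomial-time learners.

We keep their two queries and change the goal in one respect. Positive examples serve to exclude correct but useless programs, such as the one with no behaviors. We therefore draw them from an unknown distribution and ask that the result contain all but an ε fraction of it. Correctness remains exact: the verifier must approve the result.

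With this goal, the number of counterexamples can be determined exactly. Throughout, we assume that some correct program in the class has probability one, and we allow candidates outside the class. Our contributions are as follows.

1. **The exact number of counterexamples.** We define the *array dimension* κ of a class. For every arithmetic sketch, κ counterexamples suffice against an adversarial verifier, for all $k$-safety specifications. With an instance-independent sample size and small ε, a helpful teacher also needs κ (Theorem 5.1). Thus no design of the verifier saves even one counterexample in the worst case.

2. **Explicit values.** An arithmetic sketch with $p$ holes has $\kappa\le p$, whatever its length and the precision of its constants. Polyhedra with $f$ inequalities in $v$ variables have $\kappa=f\lfloor v/2\rfloor$. For a fixed integer sketch, the learner runs in polynomial time (Section 5.2).

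3. **The number of positive examples.** For arithmetic sketches of VC dimension at most $d$ and a budget of $q\ge d$ counterexamples, the worst-case sample size is $\varepsilon^{-(q+1)/(q+1-d)}$ up to logarithmic factors. This holds at a small fixed failure probability, for engines that stop at the first verified candidate (Theorem 5.9).

4. **General classes.** For any class over ℕ of finite VC dimension $d$ and $n$-bit examples, κ counterexamples suffice with a sample size polynomial in $n$. With $2d$ counterexamples, the sample size is also polynomial in $d$ (Theorem 6.1).

The engine is simple. It sets aside a few positive examples as *decoys*. Among the programs consistent with everything else, it finds those that reject the most decoys and proposes their intersection. A counterexample refutes all of these programs at once, so the maximum falls. We show that the maximum starts at no more than κ, and that each intersection contains almost all of the distribution.

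Section 2 defines the problem and Section 3 reviews related work. Section 4 introduces the dimension and the engine. Sections 5 and 6 contain the results and proofs, and Section 7 lists open problems.

## 2 CEGIS with Sampled Positive Examples

Let $E$ be a domain of examples, thought of as program behaviors. Let $\mathcal C\subseteq 2^E$ be a nonempty concept class. A concept $c$ *rejects* $x$ if $x\notin c$.

### 2.1 Specifications, engines and teachers

**Definition 2.1.** A *$k$-safety specification* is a family of nonempty subsets of $E$ of size at most $k$, called *bad sets*. A set $h\subseteq E$ is *safe* if it contains no bad set. Given $h$, a *verifier* returns ⊥ if $h$ is safe. Otherwise it returns a bad set $T\subseteq h$, called a *counterexample*. Its choice may depend on the entire state of the learner.

The case $k=1$ gives the trace properties analyzed in [1]. Larger $k$ gives hyperproperties in the sense of [3]. The bad sets need not be definable in any theory.

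**Definition 2.2.** An *instance* is a specification together with a distribution $P$ on $E$, such that some safe $c^*\in\mathcal C$ has $P(c^*)=1$.

**Definition 2.3.** An *engine* with sample size $M$ and budget $q$ draws $M$ independent examples from $P$ and may use random coins. It submits candidates $h\subseteq E$ to the verifier and outputs the first one that receives ⊥. It *succeeds* if this happens after at most $q$ counterexamples and $P(h)\ge1-\varepsilon$.

Let $\mathrm{CE}_k(\mathcal C)$ be the least $q$ with the following property. For all $\varepsilon,\delta\in(0,1)$, some engine with finite sample size and budget $q$ succeeds with probability at least $1-\delta$, on every $k$-safety instance and against every verifier.

To measure what the best verifier could achieve, we replace it by a teacher. For $k=1$, call $x$ *negative* if $\{x\}$ is bad.

**Definition 2.4.** Let $\mathrm{TE}(\mathcal C)$ be the least $q$ such that, for all $\varepsilon,\delta\in(0,1)$, there are a sample size $M$ and a possibly randomized map $F$ with the following property. On every instance with $k=1$, with probability at least $1-\delta$ over $Z\sim P^M$ and the coins, there is a sequence σ of at most $q$ negative examples for which $F(Z,\sigma)$ is safe and has probability at least $1-\varepsilon$.

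The teacher knows the instance, sees the sample, and may agree on a code with the learner. It can imitate any verifier, so

$$\mathrm{TE}(\mathcal C)\le \mathrm{CE}_1(\mathcal C)\le \mathrm{CE}_k(\mathcal C).\tag{1}$$

### 2.2 Examples

**Example 2.1 (Safe regions).** The examples are states seen in simulation, and the bad sets are single unsafe states. The output is a region that is proved safe and contains almost all typical states.

**Example 2.2 (Guarded programs).** The examples are input-output pairs of a reference program, and the concepts are graphs of functions. An intersection of graphs is one function restricted by a guard. The output is correct whenever its guard holds, and the guard holds on a $1-\varepsilon$ fraction of the workload. Calling the reference program elsewhere gives a total, correct program.

**Example 2.3 (Noninterference).** A bad set is a pair of runs with equal public inputs and different public outputs. Here $k=2$, and a counterexample does not say which of its two runs should be removed.

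## 3 Background and Related Work

### 3.1 Formal synthesis and query learning

Jha and Seshia [1] compare arbitrary, minimal and bounded counterexamples by the classes they identify in the limit. Exact learning from adversarial counterexamples is governed by the Littlestone dimension [4]. The same is true, up to constants, of proper learning of finite classes against the worst symmetric verifier [5]. This dimension is already infinite for thresholds.

### 3.2 Learning with one-sided error

Learning with no false positives and no verifier was studied by Natarajan [6], and a two-sided version by Rivest and Sloan [7]. The obstruction is a large star in the sense of Hanneke and Yang [8], which here is an array with one row. Hanneke, Mehrotra, Velegkas and Zampetakis [9] add membership queries. Hanneke, Kalai, Kamath and Tzamos [10] use a pointwise validity oracle to obtain approximate validity.

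### 3.3 Prediction with abstention

The closest work concerns prediction under adversarial injections. Mistakes there correspond to our counterexamples, and abstentions on clean points to lost probability mass. For a known distribution, Goel, Hanneke, Moran and Shetty [11] obtain $O(d^2\log T)$ mistakes in $T$ rounds. The insight that abstention lets the VC dimension $d$ replace the Littlestone dimension is theirs. Unknown distributions and the tradeoff between mistakes and abstentions are studied in [12, 13, 14]. Yu and Blanchard [12] handle adaptive adversaries through a *reduction dimension*, of which our quantity Γ is a relative.

To our knowledge, the exact optimum for each class, its equality with the teacher's optimum, the bound by the number of holes, and the treatment of hyperproperties are new.

Two ingredients of our engine have precedents. The Rejectron algorithm [15] searches for consistent concepts that maximize disagreement on a second sample. The spy technique [16] withholds the labels of some known positives.

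### 3.4 Teaching and combinatorial tools

The teaching dimension [17] is used in [1] as a lower bound for synthesis. Our TE is a variant that charges only for negative examples, and for arithmetic sketches the bound becomes an equality.

Our arrays are one-sided versions of the patterns that define local dp-rank in model theory [18]. The proofs use double sampling [25], the box argument of Erdős [24], and two-stage sampling in the style of [23, 26].

## 4 Theoretical Analysis: Preliminaries

### 4.1 Basic notation and known facts

Write $[t]=\{1,\dots,t\}$. Let $\Pi(N)$ be the largest number of distinct intersections of concepts with a set of at most $N$ examples. If the VC dimension is at most $d$, then $\Pi(N)\le(eN/d)^d$ for $N\ge d\ge1$ [22].

**Definition 4.1.** An *arithmetic sketch* with $p$ holes is a first-order formula $\varphi(x;\theta)$, where $x$ is a tuple of variables and $\theta=(\theta_1,\dots,\theta_p)$. It is interpreted either in $(\mathbb Z,+,<)$, giving an *integer sketch*, or in an o-minimal expansion of the real field. Its class consists of the sets $c_\theta=\{x:\varphi(x;\theta)\}$.

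This covers loop-free and boundedly unrolled programs over linear integer arithmetic, and over real arithmetic with polynomials and exponentials. We use two facts about these structures and one about all classes.

**Fact A** [19]. For every formula $\chi(u;w)$, with $u$ a tuple of $p$ variables, there is a constant $A$ with the following property. For any $w_1,\dots,w_N$ with $N\ge1$, the truth vector $(\chi(u;w_i))_{i\le N}$ takes at most $AN^p$ values as $u$ varies. In particular, a sketch with $p$ holes has $\Pi(N)=O(N^p)$.

**Fact B** ([20]; see [21, Fact 2.8] and the examples following it). For every arithmetic sketch there is a finite set of formulas $\psi(\theta;y_1,\dots,y_b)$ with the following property. For every nonempty finite $G\subseteq E$, the space of hole values is covered by *cells*. A cell is a set $\{\theta:\psi(\theta;\bar y)\}$, with $\bar y\in G^b$, on which $\varphi(x;\cdot)$ is constant for every $x\in G$.

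**Fact C** [22]. Let $m\ge8/\eta$. The probability that some $c\in\mathcal C$ with $P(c)<1-\eta$ contains all of $m$ independent examples is at most $2\Pi(2m)2^{-\eta m/2}$.

For real sketches, $P$ is a Borel measure. The events in the upper-bound proofs are then definable or analytic, and witnesses can be chosen definably. All other domains in the upper bounds are countable.

### 4.2 The array dimension

**Definition 4.2.** An *$r\times t$ array* for $\mathcal C$ consists of $rt$ distinct examples, arranged in $r$ rows of length $t$, with the following property. For every *transversal*, meaning a choice of one entry from each row, some concept rejects the chosen entries and contains all other entries.

The *array dimension* $\kappa(\mathcal C)$ is the supremum of those $r\ge0$ for which $r\times t$ arrays exist for every $t$.

Deleting rows or columns of an array gives an array. The first column of an $r\times2$ array is shattered, and any shattered set of size $rt$ can be arranged as an array. Hence $\kappa\le\mathrm{VC}(\mathcal C)$, and κ is finite exactly when the VC dimension is finite. An array also forces $t^r\le\Pi(rt)$. By Fact A, a sketch with $p$ holes therefore has

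$$\kappa\le p.\tag{2}$$

### 4.3 The decoy engine

The engine has two parameters, $m$ and $\ell$.

1. Draw $m$ examples $S$, the *anchors*, and $\ell$ examples $D=(z_1,\dots,z_\ell)$, the *decoys*.
2. Set $V=\{c\in\mathcal C: S\subseteq c\}$. The *score* of a concept $c$ is $|\{i:z_i\notin c\}|$.
3. Let $K(V,D)$ be the largest score in $V$. Submit
$$h(V,D)=\bigcap\{c\in V: c\text{ has score }K(V,D)\}.$$
4. On ⊥, stop. On a counterexample $T$, remove from $V$ every concept that contains $T$, and return to step 3.

Write $K_0$ for the initial value of $K(V,D)$.

## 5 Theoretical Analysis: Results for Arithmetic Sketches

### 5.1 Arbitrary vs. taught counterexamples

**Theorem 5.1.** *Let $\mathcal C$ be the class of an arithmetic sketch with $p$ holes. For every $k\ge1$,*

$$\mathrm{TE}(\mathcal C)=\mathrm{CE}_k(\mathcal C)=\kappa(\mathcal C)\le p.$$

*The decoy engine attains the budget κ. For a fixed sketch and $k$, its sample size is polynomial in $1/\varepsilon$ and $1/\delta$.*

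The proof uses five lemmas. The first is the lower bound. The next two bound the number of counterexamples, and the last two show that the candidates have large probability.

**Lemma 5.2.** *Every class satisfies $\mathrm{TE}(\mathcal C)\ge\kappa(\mathcal C)$.*

*Proof.* Let $r$ be an integer with $1\le r\le\kappa$, and put $\varepsilon=r^{-r-1}/4$. Fix a map $F$ and a sample size $M$, and allow the teacher $r-1$ examples.

Take an $r\times t$ array $Y$ with $t\ge2$, and a uniformly random transversal $a=(a_1,\dots,a_r)$. Let the bad sets be $\{a_1\},\dots,\{a_r\}$, and let $P$ be uniform on the other entries. This is an instance, by the definition of an array.

Replace the sample by one that is uniform on $Y$ and independent of $a$. This changes every probability by at most $M/t$.

The teacher's message has the form $(a_{i_1},\dots,a_{i_j})$ with $j<r$. There are at most $r^r$ sequences of row indices. Fix one, let $h$ be the resulting output, and let $i$ be a row that the sequence omits. Then $a_i$ is uniform on its row and independent of $h$.

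Success requires both $a_i\notin h$ and $|Y\setminus h|\le\varepsilon rt+r$. These hold together with probability at most $\varepsilon r+r/t$. So, averaged over $a$, a successful message exists with probability at most

$$M/t+r^r(\varepsilon r+r/t).$$

This tends to $1/4$ as $t$ grows. Hence some instance defeats $F$ at $\delta=1/2$. ∎

**Lemma 5.3.** *With probability one, the decoy engine receives at most $K_0$ counterexamples.*

*Proof.* Almost surely $c^*$ contains the anchors. It contains no bad set, so it stays in $V$. Thus $K(V,D)$ is always a nonnegative integer.

A counterexample lies inside $h(V,D)$, hence inside every concept of largest score in $V$. All of these are removed, so $K(V,D)$ falls by at least one. ∎

**Lemma 5.4.** *Let $r\ge1$ and $N=m+\ell$.*

*(a) $\Pr[K_0\ge r]\le\Pi(N)(\ell/N)^r$.*

*(b) If there is no $r\times t$ array, $t\ge2$ and $m\ge64$, then*

$$\Pr[K_0\ge r]\le 2\Pi(2m)2^{-\sqrt m/2}+\ell^r\left(\frac{r\,t^{r+1}}{\sqrt m}\right)^{1/t^r}.$$

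*Proof.* (a) Draw all $N$ examples first, and then choose the $\ell$ decoy positions uniformly. Concepts reject at most $\Pi(N)$ different sets of positions. If $K_0\ge r$, one of these sets has size at least $r$ and consists only of decoy positions. For each such set, this has probability at most $(\ell/N)^r$.

(b) Put $\eta=m^{-1/2}$. By Fact C, outside an event whose probability is bounded by the first term, every concept containing $S$ has probability at least $1-\eta$. Fix such an $S$.

Let $B\subseteq E^r$ be the set of tuples whose entries are all rejected by a single concept containing $S$. Choose one such *witness* for each tuple in $B$, and put $\beta=P^r(B)$. By a union bound, $\Pr[K_0\ge r\mid S]\le\ell^r\beta$.

Fill an $r\times t$ table with independent examples. We claim that all $t^r$ transversals lie in $B$ with probability at least $\beta^{t^r}$. Let $\beta_i$ be the corresponding probability when the first $i$ rows have $t$ entries and the others have one, so that $\beta_0=\beta$. Given the other rows, each entry of row $i$ meets its constraints independently, with the same probability $g$. Jensen's inequality gives

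$$\beta_i=\mathbb E[g^t]\ge(\mathbb E g)^t=\beta_{i-1}^t,$$

which proves the claim.

The witness of a transversal is independent of the remaining entries, and rejects each of them with probability at most η. So the probability that some witness rejects an entry outside its transversal is at most $rt^{r+1}\eta$.

Suppose that $\beta^{t^r}>rt^{r+1}\eta$. Then in some table every transversal has a witness that rejects exactly that transversal. The entries of this table are distinct, because for any two positions some transversal passes through exactly one of them. The table is therefore an array, contrary to assumption. Hence $\beta\le(rt^{r+1}\eta)^{1/t^r}$. ∎

The remaining difficulty is that the verifier can tailor its counterexamples to the decoys. We cannot treat $V$ as independent of $D$, so we prove a bound for all possible $V$ at once.

Fix $S$, $k$ and $q$. Let $\mathcal V$ be the family of all nonempty classes

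$$\{c\in\mathcal C:S\subseteq c,\ T_1\not\subseteq c,\dots,T_j\not\subseteq c\},$$

where $j\le q$ and the $T_i$ are arbitrary nonempty sets of size at most $k$. For $V\in\mathcal V$ and $Z=(z_1,\dots,z_N)\in E^N$, define

$$H(V,Z)=\{I\subseteq[N]: |I|\le q+1\text{ and some }c\in V\text{ rejects }z_i\text{ for all }i\in I\}.$$

Let $\Gamma(N)$ be the maximum, over $S\in E^m$ and $Z\in E^N$, of the number of distinct families $H(V,Z)$.

**Lemma 5.5.** *Suppose that $4(q+1)$ divides $\ell$ and that $\varepsilon\ell\ge8$. The probability that some $V\in\mathcal V$ has both $K(V,D)\le q$ and $P(h(V,D))<1-\varepsilon$ is at most*

$$4(q+1)\,\Gamma(2\ell)\exp\left(-\frac{\varepsilon\ell}{32(q+1)}\right).$$

*Proof.* Condition on $S$, and draw $\ell$ further examples. If a class $V$ as in the statement exists, then with probability at least $1/2$ at least $\varepsilon\ell/2$ of the new examples lie outside $h(V,D)$. This follows from Chebyshev's inequality and $\varepsilon\ell\ge8$. We bound the probability of this second event and then double it.

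Condition on the combined sample $Z$ of $2\ell$ examples. By exchangeability, we may take the set $U$ of decoy positions to be a uniformly random $\ell$-subset of $[2\ell]$.

Fix one of the at most $\Gamma(2\ell)$ families $H$, and a value $K\in\{0,\dots,q\}$. Say that a set $W$ of positions *blocks* a position $i\notin W$ if $I\cup\{i\}\in H$ for some $K$-element set $I\subseteq W$.

An example outside $h(V,D)$ is rejected by a concept of largest score. So, for $H=H(V,Z)$ and $K=K(V,D)$, its position is blocked by $U$. It therefore suffices to bound the probability of the event

> $\mathcal A$: no member of $H$ of size $K+1$ lies inside $U$, and $U$ blocks at least $\varepsilon\ell/2$ positions.

Put $s=\ell/(4(q+1))$. Choose a uniformly random $s$-subset $U_2$ of $U$, and let $U_1=U\setminus U_2$.

Suppose that $\mathcal A$ holds, and fix a set $I$ for each blocked position. Each such $I$ meets $U_2$ with probability at most $Ks/\ell\le1/4$. By Markov's inequality, with probability at least $1/2$ the set $U_1$ still blocks at least half of these positions. Also, $U_1$ blocks no position of $U_2$, since that would put a member of $H$ of size $K+1$ inside $U$. Hence

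$$\Pr[\mathcal A]\le2\Pr[\,U_1\text{ blocks at least }\varepsilon\ell/4\text{ positions and blocks none in }U_2\,].$$

Now condition on $U_1$. The set $U_2$ is a uniformly random $s$-subset of the at most $2\ell$ other positions. It avoids a given set of at least $\varepsilon\ell/4$ of them with probability at most $(1-\varepsilon/8)^s$. Thus $\Pr[\mathcal A]\le2e^{-\varepsilon s/8}$. Summing over $H$ and $K$ and doubling gives the lemma. ∎

**Lemma 5.6.** *For a fixed arithmetic sketch, $k$ and $q$, there is a constant $a$ such that $\Gamma(N)\le(2mN)^a$ for all $m,N\ge1$.*

*Proof.* By Fact B, the set $\{\theta:S\subseteq c_\theta\}$ is a union of $O(m^b)$ cells. Write each $T_i$ as a $k$-tuple, with repetitions if needed. Then $I\in H(V,Z)$ exactly when, for one of these cells,

$$\exists\theta\ \Big[\psi(\theta;\bar y)\ \wedge\ \bigwedge_{i\le j}\ \bigvee_{x\in T_i}\neg\varphi(x;\theta)\ \wedge\ \bigwedge_{i\in I}\neg\varphi(z_i;\theta)\Big].$$

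Regard $T_1,\dots,T_j$ as the variables of this formula, and $\bar y$ and $(z_i)_{i\in I}$ as its parameters. Only finitely many formulas occur, one for each choice of ψ, $j$ and $|I|$. Each is used with $O(m^bN^{q+1})$ parameter values. By Fact A, the number of joint truth vectors is polynomial in $mN$. For each $j$, the truth vector determines $H(V,Z)$. ∎

*Proof of Theorem 5.1.* By (1), (2) and Lemma 5.2, it remains to analyze the engine with $q=\kappa$. Put $r=q+1$, and choose $t\ge2$ such that there is no $r\times t$ array. Set

$$m=\left\lceil(\ell/\delta)^{2t^r(r+1)}\right\rceil.$$

Once $\ell$ exceeds a constant, each term in Lemma 5.4(b) is at most $\delta/4$. So $K_0\le q$ except with probability $\delta/2$.

By Lemma 5.6, $\Gamma(2\ell)\le(\ell/\delta)^{O(1)}$. Hence the bound of Lemma 5.5 is at most $\delta/2$ for a suitable

$$\ell=O\big(\varepsilon^{-1}\log(2/(\varepsilon\delta))\big).$$

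Suppose that neither exceptional event occurs. By Lemma 5.3, the engine receives at most $q$ counterexamples. Every class $V$ it reaches then belongs to $\mathcal V$ and has $K(V,D)\le q$. Therefore every candidate, including the output, has probability at least $1-\varepsilon$. ∎

*Remark (other verifiers).* The theorem covers the minimal counterexamples of [1]. It also covers the positive-bounded verifier of [1] on ℕ, which reports only counterexamples below the largest positive example. Truncate each candidate at that example. The verifier is then complete on these candidates, and Lemma 5.3 is unaffected. The truncation loses at most ε, except with probability $(1-\varepsilon)^m$.

*Remark (continuing after ⊥).* Lemma 5.2 also applies to engines that continue querying after ⊥ at no charge. A query is refuted exactly when it contains the next counterexample of the run. So the sample, the coins and the list of counterexamples determine the output.

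### 5.2 Linear arithmetic

The bound $\kappa\le p$ is attained by the sketch $x\notin\{\theta_1,\dots,\theta_p\}$. Polyhedra need fewer than half as many counterexamples as they have holes.

**Corollary 5.7.** *Let $\mathcal C$ consist of the conjunctions of $f$ linear inequalities in $v$ variables, over ℝ or over ℤ. For every $k$,*

$$\mathrm{TE}(\mathcal C)=\mathrm{CE}_k(\mathcal C)=\kappa(\mathcal C)=f\lfloor v/2\rfloor.$$

*Proof.* Put $g=\lfloor v/2\rfloor$, and consider the points $(\tau,\tau^2,\dots,\tau^v)$ with $\tau\in[N]$. For $J\subseteq[N]$ of size $g$, the condition $\prod_{j\in J}(\tau-j)^2\ge1$ is a linear inequality in these coordinates with integer coefficients. It rejects exactly the points indexed by $J$. So $f$ inequalities can reject exactly any chosen $fg$ points, and $\kappa\ge fg$.

For the converse we use a bound of Clarkson and Shor [23]. For fixed $r$ and $v$, halfspaces cut off only $O(N^g)$ subsets of size at most $r$ from $N$ points in $\mathbb R^v$. General position is not needed, since a small perturbation preserves these subsets. Each transversal of an $r\times t$ array is a union of $f$ such subsets. Hence $t^r=O(t^{fg})$, and $\kappa\le fg$.

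Theorem 5.1 settles the real case. In the integer case, run the engine for the real class and intersect its candidates with $\mathbb Z^v$. This changes neither their probability nor their safety. The lower bound is Lemma 5.2. ∎

**Proposition 5.8.** *For a fixed integer sketch, each candidate of the decoy engine can be computed as a quantifier-free formula, with congruences, in time polynomial in the total bit length of the examples and counterexamples.*

*Proof.* Apply Fact B to the set $G$ of all points received. Membership in $V$ and the score are constant on each cell.

Enumerate the polynomially many pairs $(\psi,\bar y)$. For each, test whether its set is nonempty, and whether each $\varphi(x;\cdot)$ with $x\in G$ is identically true or identically false on it. This finds the cells, their scores and their membership in $V$. The candidate is the conjunction of

$$\forall\theta\,\big(\psi(\theta;\bar y)\to\varphi(x;\theta)\big)$$

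over the cells of largest score in $V$. All tests and conjuncts are instances of finitely many fixed Presburger formulas, whose quantifiers can be eliminated in advance. ∎

Two restrictions in these results cannot be dropped.

*Unbounded loops.* A while program with one hole θ can test the $x$-th bit of θ using only linear arithmetic. Its class contains all finite subsets of ℕ. So $\kappa=\infty$, and by Lemma 5.2 no finite budget suffices.

*Candidates outside the class.* Let $P$ be concentrated at the origin. Let the non-negative examples form a halfplane that contains the origin and has a uniformly random direction. A safe halfplane must be parallel to it. The verifier can refute any nonparallel halfplane with an integer point. For fixed coins, the engine then has only countably many possible candidates, and almost surely none is parallel to the target. So an engine restricted to halfplanes fails, although $\kappa=1$.

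### 5.3 Positive examples vs. counterexamples

A larger budget reduces the sample size. In the worst case over sketches of given VC dimension, the decoy engine achieves the best exponent.

**Theorem 5.9.** *Fix $k$, δ and integers $q\ge d\ge1$, and put $\lambda=(q+1)/(q+1-d)$.*

*(a) Fix an arithmetic sketch with at most $d$ holes or with VC dimension at most $d$. The decoy engine succeeds with probability at least $1-\delta$, with budget $q$ and sample size $O\big((\varepsilon^{-1}\log(2/\varepsilon))^\lambda\big)$.*

*(b) There is an integer sketch of VC dimension at most $d$ for which, if $\delta\le1/(4q+8)$, every engine of Definition 2.3 with budget $q$ needs sample size $\Omega(\varepsilon^{-\lambda})$. This holds even for $k=1$ and lexicographically least counterexamples.*

*Proof.* (a) We have $\Pi(N)\le AN^d$ for some constant $A$. Take

$$N=m+\ell=2\ell+\left\lceil(2A\ell^{q+1}/\delta)^{1/(q+1-d)}\right\rceil.$$

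Lemma 5.4(a) gives $\Pr[K_0>q]\le\delta/2$. Since $m$ is polynomial in $\ell$, the proof of Theorem 5.1 applies with $\ell=O(\varepsilon^{-1}\log(2/\varepsilon))$.

(b) *The sketch.* Put $w=q+1-d$. The holes are vectors $u_1,\dots,u_{q+1}\in\mathbb Z^d$, each read as the coefficients of a polynomial $u_i(\cdot)$ of degree less than $d$. For $j\in[q+1]$, define the point of *level* $j$ by

$$x_j=\big(j,\ u_j,\ u_1(j),\dots,u_{\min(j-1,w)}(j),\ 0,\dots,0\big)\in\mathbb Z^{1+d+w}.$$

The concept $c_u$ rejects exactly $x_1,\dots,x_{q+1}$. All coordinates are affine in $u$, so this is an integer sketch.

Consider $d+1$ points rejected by one concept, with levels $j_0<\dots<j_d$. Then $j_0\le w$. The last $d$ points give $d$ values of each of the polynomials $u_1,\dots,u_{j_0}$, so they determine $x_{j_0}$. Every concept that rejects those $d$ points therefore rejects $x_{j_0}$ too. Thus the VC dimension is at most $d$.

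*The instances.* Choose $u$ uniformly with all coefficients in $[B]$, and let $Y$ be the set of all points that can arise. Then

$$B^{q+1}\le|Y|\le C B^{q+1}$$

for a constant $C$. The lower bound comes from level $q+1$, by varying $u_{q+1}$ and the constant coefficients of $u_1,\dots,u_w$.

Put $\alpha=1/(4q+8)$ and $B=\lfloor(\alpha/(2C\varepsilon))^{1/w}\rfloor$. For small ε,

$$\varepsilon|Y|+q+1\le\alpha B^d.\tag{3}$$

Let $P$ be uniform on $Y\cap c_u$. For $J\in\{0,\dots,q+1\}$, instance $J$ has bad sets $\{x_1\},\dots,\{x_J\}$. The verifier returns the counterexample of least level.

Suppose that an engine has failure probability at most α and sample size at most $\alpha|Y|/(q+1)$. Replace its sample by one that is uniform on $Y$ and independent of $u$. Its failure probability on each instance $J$ is now at most $2\alpha$.

*The run.* Let $\mathcal E_0$ be the certain event. On $\mathcal E_j$, let $h_j$ be the first candidate, after receipt of $x_1,\dots,x_j$, that contains none of these points. Let $\mathcal E_{j+1}$ be the event that $\mathcal E_j$ holds, $h_j$ exists and $x_{j+1}\in h_j$.

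On $\mathcal E_j$, the run up to $h_j$ is the same for all $J\ge j$. Both $\mathcal E_j$ and $h_j$ depend only on the sample, the coins and $u_1,\dots,u_j$.

In instance $J=j$, the candidate $h_j$ is safe. On $\mathcal E_j$, success therefore requires that $h_j$ exists and, by (3), omits at most $\alpha B^d$ points of $Y$. Given the sample, the coins and $u_1,\dots,u_j$, the point $x_{j+1}$ is uniform over $B^d$ points of $Y$. Hence

$$\Pr[\mathcal E_{j+1}]\ge\Pr[\mathcal E_j]-2\alpha-\alpha.$$

It follows that $\Pr[\mathcal E_{q+1}]\ge1-3\alpha(q+1)>2\alpha$. But in instance $q+1$, the event $\mathcal E_{q+1}$ means that the budget is exceeded. This is a contradiction, so the sample size exceeds $\alpha|Y|/(q+1)=\Omega(\varepsilon^{-\lambda})$. ∎

## 6 Analysis for General Concept Classes

Beyond finiteness of the VC dimension, the proof that κ counterexamples suffice used arithmetic only in Lemma 5.6. We give two ways to replace that lemma.

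### 6.1 Examples of bounded length

**Theorem 6.1.** *Let $\mathcal C$ be any class over ℕ with VC dimension $1\le d<\infty$. Consider $k$-safety instances in which $P$ is supported on numbers below $2^n$, with $n$ known. Against every verifier, the decoy engine succeeds with probability at least $1-\delta$:*

*(a) with budget $\kappa(\mathcal C)$ and a sample size polynomial in $n,k,1/\varepsilon,1/\delta$, where the polynomial depends on $\mathcal C$;*

*(b) with budget $2d$ and a sample size bounded by one fixed polynomial in $d,n,k,1/\varepsilon,1/\delta$.*

*Proof.* Intersect every concept with $\{0,\dots,2^n-1\}$. This keeps $c^*$ safe and of probability one. It creates no new arrays and does not increase Π.

There are now at most $(q+1)2^{nkq}$ lists of at most $q$ counterexamples, and this number bounds Γ. So the bound of Lemma 5.5 is at most $\delta/2$ for a suitable

$$\ell=O\Big(\frac{q+1}{\varepsilon}\Big(nkq+\log\frac{2(q+1)}{\delta}\Big)\Big).$$

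For (a), take $q=\kappa$, increase $\ell$ if necessary to exceed a constant depending on $\mathcal C$, and choose $m$ as in Theorem 5.1.

For (b), take $q=2d$ and $N=\lceil3\ell^2/\delta\rceil$. By Lemma 5.4(a),

$$\Pr[K_0>2d]\le\Big(\frac{e\ell^2}{dN}\Big)^d\frac{\ell}{N}\le\frac\delta2.$$

In both cases Lemma 5.3 completes the proof. ∎

When the class is given by a circuit $\varphi(x;\theta)$, a SAT solver finds the largest score by binary search. The candidate is then a polynomial-size formula with a universal quantifier over θ, which the verifier must be able to handle.

### 6.2 Classes with tame projections

Call $\mathcal C$ *tame* if, for all $j,s,m$, the sets

$$\{(\bar y,S)\in E^s\times E^m:\text{some }c\in\mathcal C\text{ contains }S\text{ and rejects all entries of }\bar x\text{ and }\bar y\},$$

indexed by $\bar x\in E^j$, form a family of finite VC dimension. This holds for every class defined by a formula in an NIP structure, that is, a structure in which every definable family has finite VC dimension.

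**Theorem 6.2.** *If $E$ is countable and $\mathcal C$ is tame, then $\mathrm{TE}(\mathcal C)=\mathrm{CE}_k(\mathcal C)=\kappa(\mathcal C)$ for every $k$.*

We do not claim a polynomial sample size here. The proof combines Lemma 5.4(b) with a potential modeled on the shattering probabilities of [11].

*Proof.* By (1) and Lemma 5.2, it suffices to prove the upper bound for finite κ. Put $r=\kappa+1$ and

$$\tau_j=\tfrac14\big(\varepsilon/(3k^r)\big)^{r-j},\qquad 0\le j\le r.$$

For $\bar x\in E^j$, let $\rho(\bar x)$ be the probability, over $\bar y\sim P^{r-j}$ and $S\sim P^m$, that some concept contains $S$ and rejects all entries of $\bar x$ and $\bar y$. For $j<r$ we have $\mathbb E_{x\sim P}\,\rho(\bar x,x)=\rho(\bar x)$.

By Lemma 5.4(b) with $\ell=r$, we can choose $m$, independently of $P$, so that ρ of the empty tuple is at most $\tau_0$. By tameness and uniform convergence [25], a sample of size independent of $P$ gives estimates $\hat\rho$ that, with probability at least $1-\delta$, are within $\tau_0$ of ρ on all tuples. Assume that this holds.

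After counterexamples $T_1,\dots,T_j$ with $j<r$, submit

$$h=\{x:\hat\rho(\bar x,x)\le2\tau_{j+1}\text{ for all }\bar x\in T_1\times\dots\times T_j\}.$$

Each counterexample lies inside its candidate. Hence $\rho(\bar x)\le3\tau_j$ for all $\bar x\in T_1\times\dots\times T_j$.

A point $x$ outside $h$ has $\rho(\bar x,x)>\tau_{j+1}$ for one of at most $k^j$ tuples $\bar x$. By Markov's inequality,

$$P(E\setminus h)\le k^j\cdot3\tau_j/\tau_{j+1}\le\varepsilon.$$

Finally, suppose that $r$ counterexamples occur. Choose $x_i\in T_i\setminus c^*$ for each $i$. The concept $c^*$ shows that $\rho(x_1,\dots,x_r)=1$, which exceeds $3\tau_r=3/4$. So at most $r-1=\kappa$ counterexamples occur. ∎

## 7 Conclusion

We studied CEGIS with exact verification and approximate coverage of sampled behaviors, assuming that the class contains a correct program of full coverage. For arithmetic sketches, the optimal number of counterexamples is the array dimension. It is at most the number of holes, and it is the same for an adversarial verifier and a helpful teacher. Several questions remain.

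- Is κ computable from an integer or semialgebraic sketch? We have the upper bound $p$ and exact values for polyhedra.
- How many counterexamples are needed to come within ε of the best safe program when no safe program has probability one?
- The decoy engine's memory and candidates grow with $1/\varepsilon$. How many more counterexamples are needed if both must stay bounded?
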